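# The Limits of Source Condition Multiple Robustness for Functionals of Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear functional of the solution to an inverse problem admits asymptotically normal inference when either the primal or the dual problem satisfies a source condition, even if one does not know which. But a source condition is stated relative to a regularizer, so each problem has many. We ask which logical combinations of $K$ primal and $L$ dual source conditions support uniformly valid inference, and we answer the question for all non-redundant regularizers. Normal inference is possible if and only if the combination implies "primal $k$ or dual $l$" for one fixed pair. Root-$n$ estimation is possible under a strictly weaker combinatorial criterion. In general, the functional can be located to root-$n$ accuracy within a list, whose smallest size we determine. Uncertainty between just two primal conditions can be as costly as having no source condition. If only pointwise validity is required, we construct an estimator that is asymptotically normal whenever any one of the $K+L$ conditions holds.

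## 1 Introduction

Instrumental variable models, proximal causal inference and shadow variable models lead to the same estimation problem. We observe copies of a random vector $W$ with components $X$ and $Z$, and we want to learn

$$\theta=\mathbb E[\tilde m(W;h)],\qquad\text{where } Th=r .$$

Here $Th=\mathbb E[h(X)\mid Z=\cdot\,]$, the maps $h\mapsto\tilde m(W;h)$ and $q\mapsto m(W;q)$ are known and linear, and $r$ is the Riesz representer of $q\mapsto\mathbb E[m(W;q)]$. The primal problem $Th=r$ has a dual $T^*q=a$, where $a$ represents $h\mapsto \mathbb E[\tilde m(W;h)]$.

Bennett et al. (2023) showed that one estimator of $\theta$ is asymptotically normal under either of the source conditions

$$h=(T^*T)^{\beta/2}w,\qquad q=(TT^*)^{\beta/2}\tilde w ,$$

provided the hypothesis classes are not too complex. They call this source condition double robustness.

Both conditions refer to a particular regularizer, the squared $L_2$ norm. Shrinking toward a prior guess $c$ requires instead that $h-c$ lie in the range of $(T^*T)^{\beta/2}$. A norm with weight $\omega$ requires this of $\omega h$. These are different assumptions, and an analyst rarely knows which is true. For missing data, doubly robust estimators were extended to multiply robust ones, which need only one of many working models to be correct (Han and Wang, 2013). Does source condition double robustness have such an extension?

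**Main contribution.** Fix $K$ primal and $L$ dual regularizers, each with its source condition. A *scenario* is a nonempty set of these $K+L$ conditions. The analyst specifies a family $\mathcal S$ of scenarios and assumes that, for some unknown $S\in\mathcal S$, all conditions in $S$ hold. Every assumption built with "and" and "or" has this form. Two properties of $\mathcal S$ decide what is possible.

* $\mathcal S$ is *covered by a pair* if there are a primal condition and a dual condition such that every scenario contains at least one of the two.
* $\nu(\mathcal S)$ is the largest number of pairwise disjoint scenarios that are all purely primal or all purely dual. It is set to $1$ if every scenario is mixed.

For non-redundant regularizers, and in the worst case over hypothesis classes of a given complexity, we prove the following.

1. Uniformly asymptotically normal inference is possible **if and only if** $\mathcal S$ is covered by a pair.
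2. Root-$n$ estimation is possible **if and only if** $\nu(\mathcal S)=1$.
3. The shortest list that contains $\theta$ to root-$n$ accuracy has **exactly** $\nu(\mathcal S)$ entries.

By the first statement, every combination of source conditions that supports normal inference implies a doubly robust one. No triply robust version exists. For $K,L\ge2$, some examples are:

| Assumption | Normal inference | Root-$n$ estimate | List size |
|---|---|---|---|
| Primal 1 or dual 1 | yes | yes | 1 |
| Some primal and some dual | no | yes | 1 |
| Two of three primal | no | yes | 1 |
| Primal 1 or primal 2 | no | no | 2 |
| Any one of the $K+L$ | no | no | $\max(K,L)$ |

The negative results hold for every source exponent $\beta$. They concern uniform validity, and Section 6 shows that this qualification is necessary. Section 7 treats source conditions stated relative to different instruments. There, uncertainty about the instrument is harmless on the primal side and rules out root-$n$ estimation on the dual side.

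**Main techniques.** The positive results use the $K\times L$ matrix of doubly robust estimates. A true primal condition makes a row accurate, and a true dual condition makes a column accurate. A row and a column always meet, while two rows never do.

For the negative results, we perturb a distribution so that the mean of the doubly robust score changes, up to a constant, by a product of an affine function of $h$ and an affine function of $q$. With barycentric coordinates as the factors, each perturbation breaks at most one primal and one dual condition. The perturbations sum to zero, but their effects on $\theta$ do not. This rules out a normal pivot. Hiding one factor in a random direction gives the lower bound on list size.

## 2 Related Work

**Inference under source conditions.** Bennett et al. (2022) obtained normal inference from a dual source condition, and Bennett et al. (2023) from either a primal or a dual one. Tan and Syrgkanis (2026) remove the need to know $\beta$. These works fix one regularizer on each side. Our source condition for a general regularizer follows Burger and Osher (2004).

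**Impossibility results.** Smucler et al. (2025) show that Wald intervals are not uniformly valid when only the existence of solutions is assumed. Closest to our work, Graham and Rotnitzky (2026) show that norm bounds on the solutions do not ensure pathwise differentiability, whereas one bounded source condition does. They use submodels in which a singular value is of order $n^{-1/2}$, as we do in Theorem 3. They do not classify combinations of source conditions. The link between nondifferentiability and median bias is due to Hirano and Porter (2012), and we prove directly the version we need. Our mixture calculations follow the chi-square method (Ingster and Suslina, 2003).

**Multiple robustness.** Comparing rows and columns of a matrix of doubly robust estimates was proposed by Robins et al. (2007) and developed by Cui and Tchetgen Tchetgen (2019), for nuisances that are functions of the same covariates. Majority rules and unions of confidence intervals are familiar from work on invalid instruments (Kang et al., 2016, 2022). In that literature identification is in doubt. Here $\theta$ is identified throughout the model and is uniformly consistently estimable. Reporting a list of estimates is the idea of list-decodable learning (Charikar et al., 2017).

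## 3 Problem Statement and Preliminaries

We observe $2n$ independent copies of $W\sim P$, split into a training half and an evaluation half. Norms and inner products are those of $L_2(P)$. Let

$$\rho(W;h,q)=\tilde m(W;h)+m(W;q)-h(X)q(Z).$$

If both inverse problems are solvable, then $\theta=\theta(P)$ does not depend on the primal solution used. For any solutions $h^\circ,q^\circ$, direct expansion gives the mixed bias identity

$$\mathbb E[\rho(W;h,q)]-\theta=\langle h-h^\circ,\,a-T^*q\rangle=\langle r-Th,\,q-q^\circ\rangle .\tag{1}$$

The analyst chooses classes $\mathcal H,\mathcal G$ of functions of $X$ and classes $\mathcal Q,\mathcal F$ of functions of $Z$. They may depend on $n$. The next three assumptions are adapted from Bennett et al. (2023). We do not require convexity.

**Assumption 1 (Realizability and closedness).** $\mathcal H$ contains a primal solution and $\mathcal Q$ contains a dual solution. Moreover, $r-T\mathcal H\subseteq\mathcal F$ and $a-T^*\mathcal Q\subseteq\mathcal G$.

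**Assumption 2 (Boundedness and continuity).** All functions in the four classes, and their images under $m$ or $\tilde m$, are bounded by a constant $B\ge1$. Also $\|m(W;f)\|\le B\|f\|$ on $\mathcal F$ and $\|\tilde m(W;g)\|\le B\|g\|$ on $\mathcal G$.

**Assumption 3 (Critical radius).** For each class $\mathcal A$ among $\mathcal H,\ \mathcal F,\ \mathcal H\cdot\mathcal F,\ m\circ\mathcal F,\ \mathcal Q,\ \mathcal G,\ \mathcal Q\cdot\mathcal G,\ \tilde m\circ\mathcal G$,

$$\mathbb E\sup_{f\in\operatorname{star}(\mathcal A),\,\|f\|\le\delta_n}\Big|\frac1n\sum_{i=1}^n\epsilon_if(W_i)\Big|\le\delta_n^2 .\tag{2}$$

Here the $\epsilon_i$ are independent random signs and $\operatorname{star}(\mathcal A)=\{tf:f\in\mathcal A,\ 0\le t\le1\}$.

Throughout, $\delta_n\to0$ and $n\delta_n^2\to\infty$.

**Regularizers.** A primal regularizer is a functional $J(h)=\mathbb E[j(X,h(X))]$, where $j(x,\cdot)$ is differentiable and $\kappa$-strongly convex for some $\kappa>0$. We assume $j$ and $\partial_tj$ are bounded on bounded sets of $t$, uniformly in $x$. Write $\nabla J(h)(x)=\partial_tj(x,h(x))$. Dual regularizers are defined in the same way. Fix primal regularizers $J_1,\dots,J_K$ and dual regularizers $\tilde J_1,\dots,\tilde J_L$, with $K,L\ge1$, and constants $\beta,R>0$.

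**Definition 1 (Source conditions).** Primal condition $k$ holds if some primal solution $h_k\in\mathcal H$ satisfies

$$\nabla J_k(h_k)=(T^*T)^{\beta/2}w,\qquad\|w\|\le R .$$

Dual condition $l$ holds if some dual solution $q_l\in\mathcal Q$ satisfies $\nabla\tilde J_l(q_l)=(TT^*)^{\beta/2}\tilde w$ with $\|\tilde w\|\le R$.

**Example 1 (Centers and weights).** Take $j(x,t)=\omega(x)(t-c(x))^2/2$, with $c$, $\omega>0$ and $1/\omega$ bounded. The condition reads $\omega(h-c)=(T^*T)^{\beta/2}w$. The case $\omega=1$, $c=0$ is the usual source condition.

Let $\mathcal P_n(\mathcal S)$ be the set of laws that satisfy Assumptions 1–3 and all conditions of at least one $S\in\mathcal S$.

**Definition 2 (Normal inference).** The model admits *normal inference* if there are a constant $M$ and possibly randomized statistics $\hat\theta$ and $\hat\sigma\in(0,M]$ such that

$$\sup_{P\in\mathcal P_n(\mathcal S)}\ \sup_{z}\Big|P\Big(\frac{\sqrt n(\hat\theta-\theta(P))}{\hat\sigma}\le z\Big)-\Phi(z)\Big|\to0,$$

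where $\Phi$ is the standard normal distribution function.

**Notation.** The constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the law in the model. We write $\mathbb E_n$ for the training average. As usual, we take suprema to be measurable and minimizers to exist.

## 4 The Matrix of Doubly Robust Estimates

Put $\bar\beta=\min(\beta,1)$ and $\varepsilon_n=\delta_n^{\bar\beta/(1+\bar\beta)}$. Our positive results use the rate condition $\sqrt n\,\delta_n\varepsilon_n\to0$, that is,

$$\delta_n=o(n^{-\alpha}),\qquad\alpha=\frac{1+\bar\beta}{2+4\bar\beta}.\tag{3}$$

Following Bennett et al. (2023), we restrict attention to functions with a small adversarial loss:

$$L_n(h)=\sup_{f\in\mathcal F}\mathbb E_n\big[2m(W;f)-2h(X)f(Z)-f(Z)^2\big],\qquad\tilde{\mathcal H}=\{h\in\mathcal H:L_n(h)\le C_0\delta_n^2\}.$$

The constant $C_0$ depends only on $B$. If the set is empty, we replace it by $\mathcal H$. Define

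$$\hat h_k=\arg\min_{h\in\tilde{\mathcal H}}\mathbb E_n[j_k(X,h(X))],$$

and define $\tilde{\mathcal Q}$ and $\hat q_l$ symmetrically. This is the residual method of regularization (Grasmair et al., 2011). The next lemma extends known rates to general regularizers.

**Lemma 1.** Under Assumptions 1–3, the following hold with probability at least $1-Ce^{-n\delta_n^2}$, together with their dual counterparts.

(a) For every $k$, $\|T\hat h_k-r\|\le C\delta_n$.

(b) If primal condition $k$ holds, then $\|\hat h_k-h_k\|\le C\varepsilon_n$.

Let $\hat\theta_{kl}$ and $\hat v_{kl}$ be the mean and variance of $\rho(W;\hat h_k,\hat q_l)$ over the evaluation half. On the event of Lemma 1, identity (1) bounds the bias of $\hat\theta_{kl}$ given the training half:

$$|\text{bias}|\le\begin{cases}C\delta_n\varepsilon_n&\text{if primal }k\text{ or dual }l\text{ holds},\\ C\delta_n&\text{always.}\end{cases}\tag{4}$$

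To guard against a vanishing variance, fix any $\sigma_0>0$, draw an independent $\xi\sim N(0,1)$, and set

$$\check\theta_{kl}=\hat\theta_{kl}+\sigma_0\xi/\sqrt n,\qquad\check\sigma_{kl}^2=\hat v_{kl}+\sigma_0^2.\tag{5}$$

If the variance of the score is bounded away from zero, one may take $\sigma_0=0$.

Say that a scenario $S$ *controls* the entry $(k,l)$ if it contains primal $k$ or dual $l$. For $e\ge0$, define the confidence set

$$\hat C(e)=\bigcup_{S\in\mathcal S}\ \bigcap_{(k,l)\text{ controlled by }S}[\hat\theta_{kl}-e,\ \hat\theta_{kl}+e].$$

**Theorem 2 (Attainability).** Assume (3).

(i) If $\mathcal S$ is covered by the pair $(k,l)$, then (5) provides normal inference.

(ii) For any $\mathcal S$ and $\zeta\in(0,1)$, let $e_n=5B^2\sqrt{\log(2KL/\zeta)/n}$. Then

$$\liminf_n\inf_{P\in\mathcal P_n(\mathcal S)}P\big(\theta(P)\in\hat C(e_n)\big)\ge1-\zeta .$$

For every data set, $\hat C(e_n)$ lies within distance $2e_n$ of a list of at most $\nu(\mathcal S)$ points.

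(iii) If $\nu(\mathcal S)=1$, let $\hat e$ be the least $e$ with $\hat C(e)\neq\emptyset$. Any $\hat\theta\in\hat C(\hat e)$ has error $O_p(n^{-1/2})$, uniformly over $\mathcal P_n(\mathcal S)$.

**Comparison with Bennett et al. (2023).** Part (i) is their double robustness result, restated for general regularizers, and (3) is their rate requirement for $\beta\le3$. For larger $\beta$ they obtain faster strong rates by iteration, under additional realizability assumptions. Theorem 2 uses only the conclusions of Lemma 1, so any estimators with a smaller $\varepsilon_n$ can be substituted.

## 5 Necessary Conditions for Normal Inference and Root-$n$ Estimation

A converse must exclude redundant regularizers, such as a list that repeats one of them. We require that, under some law, the regularizers select affinely independent solutions.

For the lower bounds, let $W=(X,Z,Y,V)$ with $Y,V\in\{-1,1\}$, and let

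$$m(W;q)=Yq(Z),\qquad\tilde m(W;h)=Vh(X).$$

Thus $\theta=\mathbb E[Vh(X)]$ is a weighted average of a nonparametric IV regression.

**Definition 3 (Non-redundancy).** The regularizers are *non-redundant* if there is a reference law $P_0$ with the following properties.

* **(R1)** $X=(X^\circ,U_X)$ and $Z=(Z^\circ,U_Z)$, where $U_X,U_Z$ are uniform on $[0,1]$ and independent of each other and of all other variables. Also, $P_0$ has a density $p_0\ge b>0$ with respect to $\mu=P_{0,X}\otimes P_{0,Z}\otimes\mathrm{Unif}\{-1,1\}^2$.
* **(R2)** At $P_0$, the equations of Definition 1 hold for every $k$ and $l$, with bounded solutions $h_k(X^\circ)$ and $q_l(Z^\circ)$.
* **(R3)** $h_1,\dots,h_K$ are affinely independent, and so are $q_1,\dots,q_L$.

For two primal regularizers, (R3) says only that they select different solutions.

**Example 2.** Use the regularizers of Example 1, with centers and weights depending on $X^\circ$. Let all variables be independent under $P_0$, with $\mathbb EY=\mathbb EV=1/2$. Then $Th=\mathbb Eh$, and

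$$h_k=c_k+\frac{t_k}{\omega_k},\qquad t_k=\frac{1/2-\mathbb Ec_k}{\mathbb E[1/\omega_k]}.$$

The gradient $\nabla J_k(h_k)=t_k$ is constant, and $T^*T$ fixes constants. So the primal part of (R2) holds for every $\beta$ once $R\ge\max_k|t_k|$. With unit weights, the $h_k$ are affinely independent if the centers are affinely independent modulo constants. With zero centers, they are affinely independent if the $1/\omega_k$ are linearly independent. The dual side is the same.

In the next two theorems the regularizers are non-redundant, $\beta>0$ is arbitrary, and $B\ge2+\max_{k,l}\{\|h_k\|_\infty,\|q_l\|_\infty\}$. Condition (3) is not needed.

**Theorem 3 (Normal inference requires a covering pair).** If $\mathcal S$ is not covered by a pair, there are fixed, finite-dimensional, convex classes for which $\mathcal P_n(\mathcal S)$ does not admit normal inference.

**Theorem 4 (The list cannot be shortened).** Suppose $\nu=\nu(\mathcal S)\ge2$. There are classes and a constant $c>0$ such that, for all large $n$, every procedure that outputs a list $\hat{\mathcal L}$ of at most $\nu-1$ numbers satisfies

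$$\sup_{P\in\mathcal P_n(\mathcal S)}P\big(\operatorname{dist}(\theta(P),\hat{\mathcal L})\ge c\,\delta_n\big)\ge\frac1{2\nu}.$$

There are also convex classes for which this holds with $\delta_n$ replaced by $\delta_n^{1/2}n^{-1/4}$.

Both rates are slower than $n^{-1/2}$. Together with Theorem 2, this proves the three statements of the introduction, whether or not the classes are required to be convex. The laws used in the proofs converge to $P_0$, so the obstruction is present near every reference law.

By (4), the rate $\delta_n$ is attained with no source condition at all. So over general classes the rate in Theorem 4 is sharp, and a list that is one entry too short gains nothing from the source conditions. We do not determine the exact rate of such a list over convex classes. It lies between $\delta_n^{1/2}n^{-1/4}$ and $\delta_n$.

**Corollary 5.** Assume (3) and non-redundancy. Suppose it is known only that at least $s\ge1$ of the $K+L$ conditions hold. In the worst case over classes:

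* normal inference is possible if and only if $s\ge K+L-1$;
* root-$n$ estimation is possible if and only if $s>\max(K,L)/2$;
* the shortest root-$n$ list has $\max\{1,\lfloor\max(K,L)/s\rfloor\}$ entries.

Indeed, a set of $s$ conditions can avoid a given pair exactly when $s\le K+L-2$, and the larger side holds $\lfloor\max(K,L)/s\rfloor$ disjoint such sets. When $K=L$, estimation needs only more than a quarter of the conditions to hold, while normal inference needs all but one.

**Remark (One rough direction).** Suppose we assume only that $h-tg$ satisfies the usual source condition, for a known bounded nonconstant $g$ and an unknown $t\in[0,1]$. For example, $g$ may be a jump at a known threshold. This model contains "primal 1 or primal 2" for the centers $0$ and $g$. By Theorem 4, this one-parameter relaxation already removes the root-$n$ guarantee.

## 6 Pointwise Multiple Robustness

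At a fixed law, the data eventually reveal a regularizer that works. We find it by checking whose estimates have been most stable as the sample grew. The rule resembles the quasi-optimality criterion for choosing a regularization parameter (Bauer and Reiß, 2008).

Let $\hat h_k^{(i)}$ be the estimator of Section 4 computed from the first $2^i$ training observations. Let $\|\cdot\|_{(i)}$ be the empirical norm over the next $2^i$ observations, and let $I$ be the largest integer with $2^{I+1}\le n$. Set

$$\hat R_k=\max_{1\le i\le I}\frac{\|\hat h_k^{(i)}-\hat h_k^{(i-1)}\|_{(i)}}{\varepsilon_{2^i}},\qquad\hat k=\arg\min_k\hat R_k .$$

Choose $\hat l$ in the same way. Let $(\check\theta,\check\sigma)$ be the statistics (5) computed with $\hat h^{(I)}_{\hat k}$ and $\hat q^{(I)}_{\hat l}$.

**Theorem 6.** Let the classes be fixed, and let $\delta_n=Cn^{-\alpha'}$ with $\alpha<\alpha'<1/2$. Let $P$ be a fixed law that satisfies Assumptions 1–3 for large $n$ and at least one of the $K+L$ source conditions. Then $\sqrt n(\check\theta-\theta)/\check\sigma$ converges in distribution to $N(0,1)$.

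This is multiple robustness in the pointwise sense of Han and Wang (2013). By Theorem 3, the convergence cannot in general be made uniform when $K+L\ge3$, by this or any other estimator. The gap is of the kind described by Leeb and Pötscher (2005).

## 7 Source Conditions for Several Instruments

Source conditions can also differ in their operator. Let $Z=(Z_1,\dots,Z_p)$ and $T_jh=\mathbb E[h(X)\mid Z_j]$. Consider the following conditions, with $\|w\|\le R$.

* *Primal for $Z_j$:* some solution $h\in\mathcal H$ of $Th=r$ equals $(T_j^*T_j)^{\beta/2}w$.
* *Dual for $Z_j$:* some solution $q\in\mathcal Q$ of $T^*q=a$ equals $(T_jT_j^*)^{\beta/2}w$.

**Theorem 7.** Maintain Assumptions 1–3.

(i) Under (3), the model "primal for at least one $Z_j$, or dual for $Z_1$" admits normal inference.

(ii) Let $B\ge3$ and $R\ge4^\beta$. In the model "dual for $Z_1$ or dual for $Z_2$", there are an IV problem and classes for which every estimator errs by at least $c\delta_n$ with probability at least $1/4$, under some law and for all large $n$. This holds even when $a$ is known and each instrument alone admits a bounded dual solution.

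In (ii), both instruments are valid and each identifies $\theta$. If we knew which one satisfied the source condition, a sample mean would estimate $\theta$ without bias in the example.

## Appendix A. Preliminary Lemmas

We use Talagrand's inequality in the following form (Bousquet, 2002). Let $D=\sup_f|(\mathbb E_n-\mathbb E)f|$ over a class with $|f|\le M$ and $\|f\|\le\sigma$. Then, with probability at least $1-e^{-x}$,

$$D\le2\,\mathbb ED+C\big(\sigma\sqrt{x/n}+Mx/n\big).\tag{6}$$

**Lemma 8.** Let $\mathcal A$ be uniformly bounded and satisfy (2) with $\delta=\delta_n\le1$. Let $j(w,t)$ be Lipschitz in $t$ on the range of $\mathcal A$ and $0$, uniformly in $w$. With probability at least $1-Ce^{-n\delta^2}$, every $f\in\mathcal A$ satisfies:

(a) $|(\mathbb E_n-\mathbb E)f|\le C(\delta\|f\|+\delta^2)$;

(b) $|(\mathbb E_n-\mathbb E)f^2|\le\frac12\|f\|^2+C\delta^2$;

(c) $|(\mathbb E_n-\mathbb E)[j(W,f(W))-j(W,0)]|\le C\delta$.

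*Proof.* Symmetrization and (6), with $x=n\delta^2$, bound the deviations on $\{f\in\operatorname{star}(\mathcal A):\|f\|\le\delta\}$ by $C\delta^2$. Applying this to $\delta f/\|f\|$ when $\|f\|>\delta$ gives (a). Part (b) is Theorem 14.1 of Wainwright (2019), applied to the star hull at radius $C\delta$. By the same rescaling, the global Rademacher complexity of $\mathcal A$ is at most $C\delta$. The contraction and bounded differences inequalities then give (c). ∎

**Lemma 9.** Let $\mathcal A$ be uniformly bounded and contained in a union of $N$ linear spaces of dimension at most $d\ge1$. Then (2) holds under every law if $d+\log N\le c\,n\delta_n^2$, where $c$ depends only on the uniform bound.

*Proof.* Within one space, expand in an orthonormal basis and apply Cauchy–Schwarz. The expected supremum in (2) is then at most $\delta_n\sqrt{d/n}$. Apply (6) to the functions $\epsilon f(W)$, take a union bound over the spaces, and integrate the tail. The left side of (2) is at most

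$$C\Big(\delta_n\sqrt{(d+\log N)/n}+(d+\log N)/n\Big),$$

which is at most $\delta_n^2$ for small $c$. ∎

**Lemma 10.** For each $n$, let $\rho_{n1},\dots,\rho_{nn}$ be i.i.d. and bounded by a fixed constant, with mean $\theta_n+o(n^{-1/2})$. Let $\bar\rho$ and $\hat v$ be their sample mean and variance. Then

$$\frac{\sqrt n(\bar\rho-\theta_n)+\sigma_0\xi}{\sqrt{\hat v+\sigma_0^2}}\ \rightsquigarrow\ N(0,1).$$

*Proof.* Every subsequence has a further subsequence along which the variance converges to some $v\ge0$. Along it, $\hat v\to v$ in probability. The numerator converges to $N(0,v+\sigma_0^2)$, by Lindeberg's theorem if $v>0$ and by Chebyshev's inequality if $v=0$. ∎

## Appendix B. Proof of Lemma 1

Write $\delta=\delta_n$. By Lemma 8(a,b), Assumption 2 and the AM–GM inequality, there is $C_0$ such that

$$\big|(\mathbb E_n-\mathbb E)[2m(W;f)-2hf-f^2]\big|\le\tfrac34\|f\|^2+C_0\delta^2\qquad\text{for all }h\in\mathcal H,\ f\in\mathcal F .$$

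The population value of the bracket is $2\langle r-Th,f\rangle-\|f\|^2$. Hence every solution in $\mathcal H$ has $L_n(h)\le C_0\delta^2$ and belongs to $\tilde{\mathcal H}$. For any $h\in\mathcal H$, the choice $f=r-Th$ gives $L_n(h)\ge\frac14\|r-Th\|^2-C_0\delta^2$. So $\|r-Th\|^2\le8C_0\delta^2$ throughout $\tilde{\mathcal H}$, which proves (a).

For (b), let $\Delta=\hat h_k-h_k$. Since $h_k\in\tilde{\mathcal H}$, Lemma 8(c) gives $J_k(\hat h_k)\le J_k(h_k)+C\delta$. Since $\|T\|\le1$, Hölder's inequality for the spectral measure of $T^*T$ gives

$$|\langle\nabla J_k(h_k),\Delta\rangle|\le R\,\|(T^*T)^{\bar\beta/2}\Delta\|\le R\,\|T\Delta\|^{\bar\beta}\|\Delta\|^{1-\bar\beta}.\tag{7}$$

Strong convexity and (a) now yield

$$\tfrac\kappa2\|\Delta\|^2\le C\delta+C\delta^{\bar\beta}\|\Delta\|^{1-\bar\beta}.$$

Therefore $\|\Delta\|\le C(\delta^{1/2}+\varepsilon_n)\le C\varepsilon_n$. The dual statements follow by symmetry. ∎

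## Appendix C. Proof of Theorem 2

**Part (i).** Take any sequence $P_n\in\mathcal P_n(\mathcal S)$. Each $P_n$ satisfies primal $k$ or dual $l$. By (3) and (4), the conditional bias of $\hat\theta_{kl}$ is at most $C\delta_n\varepsilon_n=o(n^{-1/2})$, outside a training event of vanishing probability. Lemma 10 applies along every sequence of training samples outside that event. As the sequences are arbitrary and $\Phi$ is continuous, the convergence is uniform. The statistic $\check\sigma_{kl}$ is bounded because $|\rho|\le3B^2$.

**Part (ii).** By Hoeffding's inequality, with probability at least $1-\zeta$ all $\hat\theta_{kl}$ are within $3B^2\sqrt{2\log(2KL/\zeta)/n}$ of their conditional means. Combine this with (4) and $3\sqrt2<5$. For large $n$, every entry controlled by a true scenario is then within $e_n$ of $\theta$, with probability at least $1-\zeta-o(1)$. This proves coverage.

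Suppose $t,t'\in\hat C(e)$ arise from scenarios $S,S'$ and $|t-t'|>2e$. Then no entry is controlled by both scenarios. So $S$ and $S'$ are disjoint, and it cannot be that one contains a primal condition while the other contains a dual condition. Hence both are purely primal or both are purely dual.

It follows that a subset of $\hat C(e)$ with all pairwise distances above $2e$ has at most $\nu(\mathcal S)$ points. A maximal such subset is the required list.

**Part (iii).** When $\nu(\mathcal S)=1$, the same argument shows that $\hat C(e)$ has diameter at most $2e$. The sets increase with $e$. So $\theta\in\hat C(e_n)$ implies $\hat\theta\in\hat C(e_n)$ and $|\hat\theta-\theta|\le2e_n$. The estimator does not depend on $\zeta$, which is arbitrary. ∎

## Appendix D. Proof of Theorem 3

Write $T_0,r_0,a_0$ for the operator and representers under $P_0$. Consider affine functions

$$\Lambda(h)=\lambda+\langle\phi,h\rangle,\qquad\Gamma(q)=\gamma+\langle\psi,q\rangle,$$

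whose slopes $\phi\in\ker T_0$ and $\psi\in\ker T_0^*$ are bounded. Define

$$s_{\Lambda,\Gamma}=\gamma\,V\phi(X)+\lambda\,Y\psi(Z)-\phi(X)\psi(Z).$$

**Lemma 11 (Product perturbation).** Suppose $\Lambda$ vanishes at some primal solution for $P_0$, and $\Gamma$ vanishes at some dual solution for $P_0$. If $|\eta|\,\|s_{\Lambda,\Gamma}\|_\infty\le b$, then $p_0+\eta s_{\Lambda,\Gamma}$ is the density of a law $P$ with the following properties.

(a) Every primal solution $h$ for $P_0$ with $\Lambda(h)=0$ is a solution for $P$. The same holds for dual solutions with $\Gamma(q)=0$.

(b) $\theta(P)=\theta(P_0)-\eta\lambda\gamma$.

(c) The source equation for $h_k$ remains true if $\Lambda(h_k)=0$, and the one for $q_l$ remains true if $\Gamma(q_l)=0$.

*Proof.* We have $\mathbb E\phi=\mathbb E[T_0\phi]=0$, and likewise $\mathbb E\psi=0$. So $P$ is a probability law with the same marginals of $X$ and of $Z$ as $P_0$. Direct integration gives

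$$Th=T_0h-\eta\langle\phi,h\rangle\psi,\qquad r=r_0+\eta\lambda\psi,\qquad a=a_0+\eta\gamma\phi .$$

Hence, for all $h$ and $q$,

$$r-Th=r_0-T_0h+\eta\Lambda(h)\psi,\qquad a-T^*q=a_0-T_0^*q+\eta\Gamma(q)\phi.\tag{8}$$

This proves (a). For $h$ as in (a) we have $\langle\phi,h\rangle=-\lambda$, so $\theta(P)=\langle a,h\rangle=\theta(P_0)-\eta\lambda\gamma$.

For (c), the identity $T_0^*\psi=0$ gives

$$T^*T=T_0^*T_0+\eta^2\|\psi\|^2\langle\phi,\cdot\rangle\phi .$$

The two self-adjoint operators agree on $(\ker T_0)^\perp$, which is invariant under both. So their $\beta/2$ powers agree there. In (R2) we may replace $w$ by its projection onto this subspace, and the source equation then carries over to $P$. The dual case is symmetric. ∎

**Barycentric coordinates.** Add the auxiliary solutions

$$h_{K+1}=h_1+\operatorname{sign}(U_X-\tfrac12),\qquad q_{L+1}=q_1+\operatorname{sign}(U_Z-\tfrac12).$$

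By (R1) and (R3), $h_1,\dots,h_{K+1}$ are affinely independent solutions for $P_0$. So for each $k\le K+1$ there is a unique affine function $\Lambda_k=\lambda_k+\langle\phi_k,\cdot\rangle$ with

$$\phi_k\in\operatorname{span}\{h_i-h_1\}\subseteq\ker T_0,\qquad\Lambda_k(h_i)=1\{i=k\}.$$

The sum $\sum_k\Lambda_k$ equals $1$ at every $h_i$. Uniqueness then gives $\sum_k\phi_k=0$ and $\sum_k\lambda_k=1$. Define $\Gamma_l=\gamma_l+\langle\psi_l,\cdot\rangle$ for $l\le L+1$ in the same way.

For $j=(k,l)$, let $s_j=s_{\Lambda_k,\Gamma_l}$ and $\tau_j=-\lambda_k\gamma_l$. Summing over all $(K+1)(L+1)$ pairs gives

$$\sum_js_j=0,\qquad\sum_j\tau_j=-1.\tag{9}$$

**The classes.** For a set $E$ of functions, let $E_{[t]}=\{f\in E:\|f\|_\infty\le t\}$. Let $E_h$ and $E_q$ be the spans of $h_1,\dots,h_{K+1}$ and of $q_1,\dots,q_{L+1}$. Define

$$\begin{aligned}\mathcal H&=(E_h)_{[B-1]},&\mathcal G&=(E_h+\mathbb Ra_0)_{[B]},\\ \mathcal Q&=(E_q+\mathcal V)_{[B-1]},&\mathcal F&=(E_q+\mathbb Rr_0+\mathcal V)_{[B]}.\end{aligned}\tag{10}$$

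Here $\mathcal V=\{0\}$. Appendix E uses larger sets $\mathcal V\subseteq\ker T_0^*$.

We have $T_0\mathcal H\subseteq\mathbb Rr_0$ and $T_0^*\mathcal Q\subseteq\mathbb Ra_0$. Also $|r|,|a|\le1$, and conditional expectations contract the supremum norm. So (8) gives closedness whenever $\phi\in E_h$ and $\mathbb R\psi\subseteq E_q+\mathcal V$. Assumption 2 is immediate, and Lemma 9 gives Assumption 3 for large $n$.

For $|t|\le1$, let $P_{j,t}$ have density $p_0+ts_j/\sqrt n$. By Lemma 11, this law has solutions in $\mathcal H$ and $\mathcal Q$. It satisfies every source condition except possibly primal $k$ and dual $l$. Since $\mathcal S$ is not covered by a pair, some scenario avoids both. This is also true if $k$ or $l$ is auxiliary, since an auxiliary index belongs to no scenario. Thus, for large $n$,

$$P_{j,t}\in\mathcal P_n(\mathcal S),\qquad\theta(P_{j,t})=\theta(P_0)+t\tau_j/\sqrt n .$$

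**Likelihood ratios.** The function $g_j=s_j/p_0$ is bounded and has mean zero under $P_0$. Let $v_j$ be its variance, and set $\Sigma_j=n^{-1/2}\sum_{i\le2n}g_j(W_i)$. Then $\mathbb E_0\Sigma_j^2=2v_j$, and $\sum_j\Sigma_j=0$ by (9). The likelihood ratio of the sample is

$$\prod_{i\le2n}\big(1+tg_j(W_i)/\sqrt n\big)=1+t\Sigma_j+\mathrm{Rem}.$$

The terms in the expansion of this product are orthogonal under $P_0$. Therefore

$$\mathbb E_0\,\mathrm{Rem}^2=(1+t^2v_j/n)^{2n}-1-2t^2v_j\le Ct^4 .\tag{11}$$

**Contradiction.** Suppose $(\hat\theta,\hat\sigma)$ provides normal inference. Let $\hat\Delta=\sqrt n(\hat\theta-\theta(P_0))$ and $F(x)=P_0(\hat\Delta\le x)$. Below, the constants in $O(\cdot)$ are free of $n,t,x$, and $o(1)$ refers to $n\to\infty$.

Definition 2 at $z=0$ gives $P_{j,t}(\hat\Delta\le t\tau_j)=\frac12+o(1)$ and $F(0)=\frac12+o(1)$. By (11),

$$F(t\tau_j)-F(0)=-t\,\mathbb E_0\big[\Sigma_j1\{\hat\Delta\le t\tau_j\}\big]+O(t^2)+o(1).$$

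In particular, $|F(t\tau_j)-F(0)|\le C|t|+o(1)$. By Cauchy–Schwarz, replacing the indicator by $1\{\hat\Delta\le0\}$ changes the expectation by at most $C|t|^{1/2}+o(1)$. Let $\pi_j=-\mathbb E_0[\Sigma_j1\{\hat\Delta\le0\}]$. Then $\sum_j\pi_j=0$ and

$$F(t\tau_j)-F(0)=t\pi_j+O(|t|^{3/2})+o(1).$$

Fix a small $x>0$. If $\tau_j\neq0$, take $t=x/\tau_j$ and multiply by $\tau_j$. If $\tau_j=0$, take $t=x$. In both cases,

$$\tau_j\{F(x)-F(0)\}=x\pi_j+O(x^{3/2})+o(1).$$

Summing over $j$ and using (9) gives

$$\limsup_n\,\{F(x)-F(0)\}\le Cx^{3/2}.$$

On the other hand, $\hat\sigma\le M$ implies

$$F(x)-F(0)\ge P_0\big(0<\hat\Delta/\hat\sigma\le x/M\big)\to\Phi(x/M)-\tfrac12 .$$

The last quantity is of order $x$, which is a contradiction for small $x$. ∎

## Appendix E. Proof of Theorem 4

The setting is symmetric under exchanging $(X,V)$ with $(Z,Y)$. So assume that $S_1,\dots,S_\nu$ are disjoint, purely primal scenarios. With the barycentric coordinates of Appendix D, let

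$$\Lambda=\sum_{i=1}^\nu\ \sum_{k\in S_i}i\,\Lambda_k=\lambda+\langle\phi,\cdot\rangle .$$

Then $\Lambda-i$ vanishes at $h_k$ for every $k\in S_i$.

**Hidden directions.** Let $d=\lfloor c_1n\delta_n^2\rfloor$, which tends to infinity. We use one of two finite sets $\mathcal U$ of mean-zero, $\pm1$-valued functions of $U_Z$.

* *General classes.* Let $\mathcal U=\{\pm u_1,\dots,\pm u_{2^d}\}$, where $u_i(t)=\operatorname{sign}\sin(2^i\pi t)$ are the orthonormal Rademacher functions. Let $\mathcal V=\bigcup_{u\in\mathcal U}\mathbb Ru$.
* *Convex classes.* Split $[0,1]$ into $d$ equal intervals. Let $\chi_i$ equal $1$ on the left half of the $i$th interval, $-1$ on its right half, and $0$ elsewhere. Let $\mathcal U$ be the set of all sums $\sum_i\pm\chi_i$, and let $\mathcal V=\operatorname{span}\{\chi_i\}$.

Use the classes (10). In the first case, each class in Assumption 3 lies in a union of at most $2^d$ spaces of bounded dimension. In the second, each lies in one space of dimension at most $Cd$. So Lemma 9 gives Assumption 3 when $c_1$ is small.

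**The alternatives.** For $u\in\mathcal U$, the function $\Gamma_u(q)=1-\langle u,q\rangle$ vanishes at $q_1+u\in\mathcal Q$, which is a dual solution for $P_0$. Apply Lemma 11 to $(\Lambda-i,\Gamma_u)$, with $\eta=\eta_n\to0$ chosen below. The resulting law $P_{i,u}$ satisfies scenario $S_i$ and belongs to $\mathcal P_n(\mathcal S)$. Its parameter is

$$\theta_i=\theta(P_0)+\eta(i-\lambda),$$

and its density is

$$\bar p+\eta\,u(U_Z)\{\phi(X)-(\lambda-i)Y\},\qquad\text{where }\bar p=p_0+\eta V\phi(X).$$

The density $\bar p$ does not depend on $i$, $u$ or $U_Z$, and $\bar p\ge b/2$ for large $n$. Call its law $\bar P$.

**Indistinguishability.** Let $\Pi_i$ be the average of $P_{i,u}^{\otimes2n}$ over $u\in\mathcal U$. Let

$$v_i=\int\{\phi-(\lambda-i)Y\}^2\,\bar p^{-1}\,d\mu\le C .$$

For independent uniform draws $u,u'$ from $\mathcal U$,

$$1+\chi^2(\Pi_i\,\|\,\bar P^{\otimes2n})=\mathbb E\big(1+\eta^2v_i\langle u,u'\rangle\big)^{2n}\le\mathbb E\exp\big(2n\eta^2v_i\langle u,u'\rangle\big).$$

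For general classes, $\langle u,u'\rangle=0$ except with probability $2^{-d}$. The right side is then at most $1+2^{-d}e^{Cn\eta^2}$. This tends to $1$ for $\eta=c_2\delta_n$ with $c_2$ small.

For convex classes, $\langle u,u'\rangle$ is an average of $d$ independent signs. The right side is then at most $\exp(Cn^2\eta^4/d)$. This is as close to $1$ as desired for $\eta=c_2\delta_n^{1/2}n^{-1/4}$ with $c_2$ small.

In either case, we can make the total variation distance between each $\Pi_i$ and $\bar P^{\otimes2n}$ at most $1/(2\nu)$.

**Conclusion.** The $\nu$ values $\theta_i$ are at least $\eta$ apart. So a list of $\nu-1$ numbers is always at distance at least $\eta/2$ from one of them. For some $i$, this event has probability at least $1/\nu$ under $\bar P^{\otimes2n}$. It then has probability at least $1/(2\nu)$ under $\Pi_i$, and hence under some $P_{i,u}^{\otimes2n}$. ∎

## Appendix F. Proof of Theorem 6

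Regard the training half as the start of an infinite sequence, independent of the evaluation half. Write $\delta_{(i)}=\delta_{2^i}$, $\varepsilon_{(i)}=\varepsilon_{2^i}$ and $D_{k,i}=\hat h_k^{(i)}-\hat h_k^{(i-1)}$.

The norm $\|\cdot\|_{(i)}$ uses observations that are independent of $D_{k,i}$. By Hoeffding's inequality,

$$\big|\,\|D_{k,i}\|_{(i)}^2-\|D_{k,i}\|^2\big|\le\delta_{(i)}$$

except with probability $2\exp(-c2^i\delta_{(i)}^2)$. These probabilities are summable because $\alpha'<1/2$, and so are the failure probabilities in Lemma 1. By Borel–Cantelli, almost surely and for all large $i$, the conclusions of Lemma 1 hold at sample size $2^i$ and

$$\big|\,\|D_{k,i}\|_{(i)}-\|D_{k,i}\|\,\big|\le\delta_{(i)}^{1/2}\le\varepsilon_{(i)} .$$

Fix a training sequence with these properties. By symmetry, suppose that some primal condition holds.

As $n$ grows, $\hat R_k$ increases to a limit $R_k\in[0,\infty]$. By Lemma 1(b), $R_k$ is finite for a true condition $k$. There are finitely many indices, so for all large $n$ the selected index $\hat k$ has a finite limit.

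Now take any $k$ with $R_k<\infty$, whether or not its source condition holds. For large $i$, $\|D_{k,i}\|\le(R_k+1)\varepsilon_{(i)}$. Since $\varepsilon_{(i)}$ decays geometrically, $\hat h_k^{(i)}$ converges in $L_2$ to some $h_k^\infty$, and

$$\|\hat h_k^{(i)}-h_k^\infty\|=O(\varepsilon_{(i)}).$$

Lemma 1(a) shows that $Th_k^\infty=r$. Apply (1) with $h^\circ=h_{\hat k}^\infty$, and use the dual form of Lemma 1(a). Since $2^I\ge n/4$, the conditional bias is $O(\varepsilon_n\delta_n)=o(n^{-1/2})$.

Lemma 10 gives the normal limit conditionally on almost every training sequence. Dominated convergence removes the conditioning. ∎

## Appendix G. Proof of Theorem 7

**Part (i).** Let $\hat h$ minimize the empirical norm over $\tilde{\mathcal H}$. In Lemma 1, the source condition is used only to obtain (7). Jensen's inequality gives $\|T_j\Delta\|\le\|T\Delta\|$, so the bound in (7) holds under the primal condition for any $Z_j$.

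Let $\hat q$ minimize the empirical norm over the members of $\tilde{\mathcal Q}$ that depend on $Z_1$ alone. If there are none, let it be any member. For $\Delta\in L_2(Z_1)$ we have $T_1^*\Delta=T^*\Delta$, so the dual form of that bound holds under the dual condition for $Z_1$.

Both estimators always satisfy Lemma 1(a). So the conditional bias is at most $C\delta_n\varepsilon_n$ throughout the model, and the proof of Theorem 2(i) applies.

**Part (ii).** Let $X=(D,U)$ and $Z_j=(A_j,U_j)$ for $j=1,2$. Under the base measure, $D,A_1,A_2,Y$ are uniform signs, $U,U_1,U_2$ are uniform on $[0,1]$, and all are independent. Take $m(W;q)=Yq(Z)$ and $\tilde m(W;h)=Dh(X)/4$, so that $a=D/4$.

Let $\mathcal U$ be the set of signed Rademacher functions from Appendix E, and let $\eta=c_2\delta_n$. For $u,v\in\mathcal U$, write $u=u(U)$ and $v_j=v(U_j)$, and define the densities

$$\begin{aligned}p_{1,u,v}&=1+\tfrac14D(A_1+A_2)+\eta(u+Y)(A_2+v_2),\\ p_{2,u,v}&=1+\tfrac14D(A_1+A_2)+\eta Y(A_1+A_2)-\eta(u+Y)(A_1+v_1).\end{aligned}$$

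They are positive for large $n$, and under both the marginals of $X$ and of $Z$ are uniform.

Under $p_{1,u,v}$,

$$Th=\mathbb Eh+\tfrac14\langle D,h\rangle(A_1+A_2)+\eta\langle u,h\rangle(A_2+v_2),\qquad r=\eta(A_2+v_2).$$

So $h=u$ is a primal solution and $\theta=0$. Both $A_1$ and $A_2-v_2$ are dual solutions. Since $T_1T_1^*A_1=A_1/16$, the dual condition for $Z_1$ holds with $\|w\|=4^\beta$.

Under $p_{2,u,v}$,

$$Th=\mathbb Eh+\tfrac14\langle D,h\rangle(A_1+A_2)-\eta\langle u,h\rangle(A_1+v_1),\qquad r=\eta(A_2-v_1).$$

So $h=u+4\eta D$ is a primal solution and $\theta=\eta$. Both $A_2$ and $A_1-v_1$ are dual solutions, and the dual condition for $Z_2$ holds in the same way.

Let $\mathcal H$ and $\mathcal G$ consist of the members of $\bigcup_u\operatorname{span}\{D,u\}$ bounded by $2$ and by $3$, respectively. Let $\mathcal Q$ and $\mathcal F$ consist of the members of $\bigcup_v\operatorname{span}\{A_1,A_2,v_1,v_2\}$ bounded by $2$ and by $3$. Assumptions 1 and 2 follow from the formulas for $T$ and their adjoints. Assumption 3 follows from Lemma 9 when $c_1$ is small.

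Draw $u,v$ independently and uniformly. Both families of densities have the same mean,

$$\bar p=1+\tfrac14D(A_1+A_2)+\eta YA_2,$$

which does not involve $U,U_1,U_2$. Each term of $p_{i,u,v}-\bar p$ contains a factor $u$ or $v_j$. For an independent draw $(u',v')$, the integral

$$\int(p_{i,u,v}-\bar p)(p_{i,u',v'}-\bar p)/\bar p$$

therefore vanishes unless $u'=\pm u$ or $v'=\pm v$. That event has probability at most $2^{1-d}$, and on it the integral is at most $C\eta^2$ in absolute value.

The chi-square divergence of each mixture from $\bar P^{\otimes2n}$ is thus at most $2^{1-d}e^{Cn\eta^2}$, which tends to zero for small $c_2$. The two parameter values differ by $\eta$. The last step of Appendix E, with $\nu=2$, completes the proof. ∎
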